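\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\bA}{\mathbf A}\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bY}{\mathbf Y}
\newcommand{\bS}{\bm\Sigma}\newcommand{\bDe}{\bm\Delta}\newcommand{\bGa}{\bm\Gamma}
\newcommand{\Vp}{\widetilde{\mathbf V}}
\newcommand{\Vb}{\overline{\mathbf V}}
\newcommand{\Vmm}{\widehat{\mathbf V}^{\mathrm{mm}}}
\newcommand{\Vf}{\widehat{\mathbf V}^{\mathrm{fil}}}
\newcommand{\op}[1]{\lVert #1\rVert}
\newcommand{\fr}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
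\newcommand{\diag}{\mathrm{diag}}
\newcommand{\risk}{\mathfrak R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bf Minimax Estimation of High-Dimensional Long-Run Covariance Matrices
under Frequent Common Mean Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many mean shifts can be tolerated when a sparse long-run
covariance matrix is estimated in Frobenius norm. The series has length $n$ and
dimension $p$, and its mean may jump by any amount at $J$ unknown common dates.
For $p\ge n$ and all $J$ up to a fixed fraction of $n$, we find the minimax risk
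within a constant factor. It has the same order as if the dates were known. When
the autocovariances have two finite moments, about $n^{4/5}$ breaks leave the
stationary rate unchanged, and a polynomial rate survives when $J$ is
proportional to $n$. Both conclusions are false in fixed dimension. We obtain the
critical number of breaks in every dimension up to logarithmic factors, and give a
polynomial-time estimator that is rate optimal when $p$ is moderately large.
\end{abstract}

\section{Introduction}

Suppose that we observe $\bm X_t=\bm\mu_t+\bm Z_t\in\R^p$, $t=1,\ldots,n$, where
$\{\bm\mu_t\}$ is an unknown mean path and $\{\bm Z_t\}$ is centered and
stationary. Inference about the mean is calibrated by the long-run covariance matrix
\[
\bV:=\sum_{k\in\mathbb Z}\bGa_k,\qquad \bGa_k:=\E(\bm Z_0\bm Z_k^\T).
\]
Kernel estimators of $\bV$ \citep{NW87,An91} aggregate the data over windows of a
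growing length $\ell$. A shift in the mean distorts every window that contains it.

Two remedies are in use. Difference-based estimators remove the level locally
\citep{WZ07,Ch22}. Robust estimators take a median or a bounded-influence average
of squared block differences \citep{WZ07,CWW22,MC22}. With $J$ breaks, the error
bound of \citet{Ch22} contains $J\ell^2/n$ times the squared jump size, and that of
\citet{MC22} contains $(J\ell/n)^{1/2}$. These guarantees are informative only when
most windows are free of breaks. For independent scalar Gaussian data, the exact
effect of sparse mean shifts on variance estimation was found by \citet{CCNT21}
and \citet{KG24}.

In high dimensions one also needs structure. Sparse covariance matrices of
independent data were studied by \citet{BL08} and \citet{CZ12}, and sparse long-run
covariance matrices of stationary data by \citet{BDP23}. The closest work to ours
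is \citet{LSF26}. They let the mean be piecewise H\"older on a partition common to
all coordinates, bound the entrywise error of Chan's estimator, and deduce
operator-norm and Frobenius-norm rates after thresholding or tapering. The
Frobenius norm is the relevant one in their application, because it controls the
error in the scale $\{2\,\mathrm{tr}(\bV^2)/p\}^{1/2}$ of quadratic change-point
statistics; see also \citet{WZLF26}. They give no lower bound, so the true joint
effect of sparsity, mean variation, dimension and sample size is left open.

The goal of this paper is to find that effect. Let $\bV$ have $s$ nonzero
off-diagonal entries per row and let $\sum_k|k|^q\op{\bGa_k}$ be bounded. Our main
result is that, for $p\ge n$ and $J\le n/256$,
\begin{equation}\label{eq:main}
\inf_{\widehat\bV}\ \sup\ \E\,\frac1p\fr{\widehat\bV-\bV}^2\ \asymp\
\Big(\frac{s\log p}{n}\Big)^{\frac{2q}{2q+1}}
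+\Big\{\Big(\frac Jn\Big)^4\frac{s\log p}{n}\Big\}^{\frac{2q}{2q+5}}.
\end{equation}
Nothing is assumed about the size, spacing or detectability of the jumps, and
revealing their dates does not improve the rate.

Three features of the result deserve mention. First, dimension helps. For bounded
$s$ and up to logarithms, the stationary rate is attainable if and only if
\[
J\lesssim n^{q/(2q+1)}\min\{\sqrt p,\ n^{q/(2q+1)}\}.
\]
The bound of \citet{LSF26} reaches this rate only for
$J\lesssim n^{(q-1)/(2q+1)}$, and we show that no argument through the entrywise
maximum error can capture the gain in $p$. Second, the last term of \eqref{eq:main}
describes a regime in which every window may contain many arbitrarily large jumps.
The matrix $\bV$ is then estimable although no long stretch of the data is
stationary. Third, the rate is attained in polynomial time once
$p\ge n^{1+3/(2q+5)}$, and already for $p\ge n$ when the first term dominates.

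Several ingredients are borrowed. Normalizing by the number of available pairs at
each lag is due to \citet{Pa63}, and flat-top kernels to \citet{PR95}. Our first
estimator uses a min--max comparison of losses as in \citet{AC11}, together with
stability under deletion as in \citet{SCV18}. The second adapts the spectral filter
of \citet{DKKLMS19}. That contamination error can be dimension-free for independent
data is known from that paper and from \citet{CGR18}, and the value of pooling
coordinates to date a common break is known from \citet{Ba10}. Moment matching in
lower bounds follows \citet{LNS99} and \citet{WBCL08}.

Section~\ref{sec:methods} presents the estimators and states the upper and lower
bounds. Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Difference-based estimation with deleted blocks}

We write $\op{\cdot}$ for the Euclidean or operator norm, $\ip{\cdot}{\cdot}$ for
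the Frobenius inner product, $\circ$ for the entrywise product, and
$[N]=\{1,\ldots,N\}$. Let $\mathcal S_s$ be the set of symmetric $p\times p$
matrices with at most $s$ nonzero off-diagonal entries in each row. Fix $q>0$,
$M\ge2$, $H\ge0$ and $\beta\in(0,1]$.

\begin{assumption}[Noise and sparsity]\label{ass:noise}
We have $\bm Z_t=\sum_{i\ge0}\bm\Psi_i\bm\varepsilon_{t-i}$. The $\bm\varepsilon_t$
are i.i.d.\ vectors of any finite dimension, whose coordinates are independent and
centered, with variance at most one and sub-Gaussian norm at most $M$. Moreover,
\[
\sum_{i\ge0}\op{\bm\Psi_i}\le M,\qquad \sum_{k\in\mathbb Z}|k|^q\op{\bGa_k}\le M,
\qquad \bV\in\mathcal S_s .
\]
\end{assumption}

\begin{assumption}[Mean path with common breaks]\label{ass:mean}
The mean is deterministic, and $[n]$ can be split into at most $J+1$ intervals on
each of which $\op{\bm\mu_t-\bm\mu_u}_\infty\le H(|t-u|/n)^\beta$. Either $H=0$ or
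$\beta\ge\max\{1/2,(q+1)/(4q)\}$.
\end{assumption}

\begin{remark}
The dependence condition is implied, up to scale, by the linear-process condition
of \citet[Appendix C]{LSF26}. Assumption~\ref{ass:mean} is their
piecewise-H\"older class without the bound on the level of the mean. The
restriction on $\beta$, which reads $\beta\ge1/2$ when $q\ge1$, makes the smooth
part harmless.
\end{remark}

We also consider \emph{endogenous breaks}. This means that $\{\bm\mu_t\}$ is a
random step function with at most $J$ jump dates, whose dates and sizes may depend
on the noise in any way.

Put $\theta:=J/n$, $\Lambda:=\log(np)$ and $d:=s\Lambda$. Throughout, we assume
\[
1\le s\le\sqrt p,\qquad d\le n,\qquad 0\le J\le n/256,\qquad n\ge n_0 .
\]
The constants $n_0,c,C$ depend only on $q,M,H,\beta$ and the fixed design choices
below. Define
\begin{equation}\label{eq:rates}
\rho_1:=\Big(\frac dn\Big)^{\frac{2q}{2q+1}},\quad
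\rho_2:=\Big(\frac{\theta^4d}{n}\Big)^{\frac{2q}{2q+5}},\quad
\rho_3:=\Big(\frac{\theta^2}{p}\Big)^{\frac{q}{q+1}},\quad
\rho_4:=\Big(\frac{\theta^5}{p}\Big)^{\frac{2q}{2q+5}},
\end{equation}
and let $\rho:=\max_i\rho_i$ and $\ell:=\rho^{-1/(2q)}$. Equivalently, $\ell$ solves
\begin{equation}\label{eq:balance}
\ell^{-2q}=\max\Big\{\frac{d\ell}{n},\ \frac{d\ell}{n}(\theta\ell)^4,\
\frac{(\theta\ell)^2}{p},\ \frac{(\theta\ell)^5}{p}\Big\},
\end{equation}
and the $i$th entry attains the maximum exactly when $\rho_i=\rho$. Here
$\theta\ell$ is the average number of breaks per window. Since
$\theta\ell\le\ell$, equation \eqref{eq:balance} shows that
$\rho=\rho_1\vee\rho_2$ when $pd\ge n$.

We difference at a scale $L$ that is shorter than the typical distance between
breaks, even if the bandwidth $\ell$ is much longer. Set
\[
L:=\Big\lfloor\min\Big\{\ell,\frac1{256\,\theta}\Big\}\Big\rfloor,\qquad
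m:=\lceil4\ell/L\rceil,\qquad N:=\lfloor n/L\rfloor-1,
\]
\[
\bm D_j:=L^{-1/2}\sum_{t=jL+1}^{(j+1)L}(\bm X_t-\bm X_{t-L}),\qquad j\in[N].
\]
Let $\bD$ be the $N\times p$ matrix with rows $\bm D_j^\T$, and write
$\bD=\bDe+\bU$ for its mean and noise parts. Call $j$ \emph{clean} if the $2L$
dates entering $\bm D_j$ lie in a single interval of the partition. At most $2J$
indices are not clean.

Fix an even, twice continuously differentiable function $K$ that equals one on
$[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let
$\mathcal I_k:=\{I\subset[N]:|I^c|\le k\}$. For $I\in\mathcal I_{N/4}$, let
$N_I(r):=\#\{j\in I:j+r\in I\}$ and define the pilot estimator
\begin{equation}\label{eq:pilot}
\Vp_I:=\sum_{\substack{j,k\in I\\|j-k|<m}}\frac{h(k-j)}{N_I(k-j)}\,\bm D_j\bm D_k^\T
=:\bD^\T\bA_I\bD,\qquad h(r):=-\frac{r^2}{2}K\Big(\frac rm\Big).
\end{equation}
The product of two clean differences is usable however many jumps lie between
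them. The weights $-r^2/2$ then undo the differencing in expectation.

\begin{proposition}[Deletion does not change the bias]\label{prop:pilot}
Under Assumption~\ref{ass:noise}, the matrix $\Vb:=\E(\bU^\T\bA_I\bU)$ is the same
for all $I\in\mathcal I_{N/4}$, and $\op{\Vb-\bV}\le C\ell^{-q}$. The entries of
$\bA_I$ are at most $Cm^2/N$ in absolute value, and
\[
\op{\bA_I}\le\frac{Cm^3}{N},\qquad \fr{\bA_I}^2\le\frac{Cm^5}{N},\qquad
\fr{\bA_I-\bA_{[N]}}^2\le\frac{Cm^5|I^c|}{N^2}.
\]
\end{proposition}

\subsection{Sparse estimators}

The clean set cannot be recovered, because jumps may be arbitrarily small. We look
instead for a sparse matrix whose fit survives every further deletion. Let
$\mathcal V$ be a $(1/n)$-net, in Frobenius norm, of
$\{\bW\in\mathcal S_s:\mathbf 0\preceq\bW\preceq M^2\bI\}$. By enumerating supports
and discretizing entries, we may take $\log|\mathcal V|\le Cpd$.

\begin{definition}[Min--max estimator]
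Let $\Vmm$ be the first component of a minimizer, over
$(\bW,I)\in\mathcal V\times\mathcal I_{2J}$, of
\[
\max_{(\bW',I')\in\mathcal V\times\mathcal I_{2J}}
\Big\{\fr{\Vp_{I\cap I'}-\bW}^2-\fr{\Vp_{I\cap I'}-\bW'}^2\Big\}.
\]
\end{definition}

\begin{theorem}[Upper bound in every dimension]\label{thm:upper}
Suppose that Assumption~\ref{ass:noise} holds, and that the mean either satisfies
Assumption~\ref{ass:mean} or has endogenous breaks. Then, both in expectation and
with probability at least $1-Cn^{-2}$,
\[
\frac1p\fr{\Vmm-\bV}^2\le
\begin{cases}
C(\rho_1\vee\rho_2)&\text{if }pd\ge n,\\
C\rho\log^2n&\text{for every }p\ge1.
\end{cases}
\]
\end{theorem}

Computing $\Vmm$ requires an exhaustive search. Our second estimator avoids it. Let
$\mathcal E(I):=\{(j,k)\in I\times I:0\le k-j\le2m\}$. Form the matrix with rows
$(\bm D_j\circ\bm D_k)^\T$, $(j,k)\in\mathcal E(I)$, and subtract from each row the
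average of the rows with the same lag $k-j$. Call the result $\bm\Xi_I$.

\begin{definition}[Filtered estimator]
Let $\tau^2:=C_\tau(p+Nm^3)\Lambda$. Start from $I=[N]$ and repeat the following at
most $\lfloor N/8\rfloor$ times.
\begin{enumerate}
\item If $\op{\bm\Xi_I}\le\tau$, stop.
\item Otherwise, let $\bm\lambda$ be a leading right singular vector of $\bm\Xi_I$.
Draw $(j,k)\in\mathcal E(I)$ with probability proportional to
$(\bm\Xi_I\bm\lambda)_{(j,k)}^2$, and delete $j$ and $k$ from $I$.
\end{enumerate}
With $\widehat I$ the final set, let $\Vf$ minimize $\fr{\Vp_{\widehat I}-\bW}$
over $\bW\in\mathcal S_s$.
\end{definition}

The last step keeps the diagonal and a maximum-weight subgraph of degree at most
$s$. This is a simple $b$-matching problem \citep[Chapter 33]{Sc03}, so the whole
procedure takes polynomial time. The filter inspects only products within a
coordinate. A positivity argument shows that this also controls the off-diagonal
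entries, whatever their unknown support.

\begin{theorem}[Polynomial-time estimation]\label{thm:filter}
Suppose that Assumptions~\ref{ass:noise} and \ref{ass:mean} hold and that $C_\tau$
is a sufficiently large constant. With probability at least $1-Cn^{-2}$,
\[
\frac1p\fr{\Vf-\bV}^2\le C\rho\,\Big\{1+\frac{n(1+\theta\ell)^4}{\ell p}\Big\}.
\]
The right side is at most $C\rho$ if $\theta\ell\le1$ and $p\ge n/\ell$, and for all
$J\le n/256$ if $p\ge n^{1+3/(2q+5)}$. If the requirement $\bV\in\mathcal S_s$ is
dropped, the bound holds after adding
$Cp^{-1}\min_{\bW\in\mathcal S_s}\fr{\bW-\bV}^2$.
\end{theorem}

The last statement makes the theorem applicable to weakly sparse and to bandable
targets.

\subsection{Lower bounds and minimax rates}

Let $\risk$ be the minimax value of $\E\,p^{-1}\fr{\widehat\bV-\bV}^2$ under
Assumptions~\ref{ass:noise} and \ref{ass:mean}. Let
$\risk^{\mathrm{known}}\le\risk$ be the same quantity when the estimator is given
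the partition. Let $\risk^{\mathrm{endo}}$ be the minimax risk under
Assumption~\ref{ass:noise} with endogenous breaks.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $p\ge1$,
\[
\text{(i)}\ \ \risk^{\mathrm{known}}\ge c\,\frac{\log(2p)}{\log(np)}\,(\rho_1\vee\rho_2),
\qquad
\text{(ii)}\ \ \risk\ge\frac{c\,(\rho_1\vee\rho_2\vee\rho_3)}{\log^4n},
\qquad
\text{(iii)}\ \ \risk^{\mathrm{endo}}\ge\frac{c\,\rho}{\log^{10}n}.
\]
All three hold already for Gaussian noise and step means. In particular, the bounds
in (i) and (ii) also apply to $\risk^{\mathrm{endo}}$.
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} immediately give the main result.

\begin{corollary}[Minimax rates]\label{cor:minimax}
If $p\ge n$, then
$\risk\asymp\risk^{\mathrm{known}}\asymp\risk^{\mathrm{endo}}\asymp\rho_1+\rho_2$,
which is \eqref{eq:main}. For every $p$, the risk $\risk^{\mathrm{endo}}$ equals
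$\rho$ up to powers of $\log n$. The same is true of $\risk$ unless $\rho_4$ is
strictly the largest of the four rates.
\end{corollary}

By \eqref{eq:balance}, the excluded case requires $(n/J)^{2q}<p<J/d$. It does not
affect the critical number of breaks.

\begin{corollary}[Critical number of breaks]\label{cor:critical}
Let $J_*:=n(d/n)^{1/(2q+1)}\min\{1,\sqrt{p\rho_1}\}$ and
$\varkappa:=\min\{8q/(2q+5),\,2q/(q+1)\}$. If $J\le J_*$, then
$\risk\le C\rho_1\log^2n$. If $J\ge J_*$, then
$\risk\ge c\rho_1(J/J_*)^{\varkappa}/\log^4n$. For $p\ge n$, both logarithmic
factors can be removed.
\end{corollary}

\begin{table}[htbp]
\centering
\caption{The case $q=2$ with bounded $s$, ignoring logarithms. The stationary rate
is $n^{-4/5}$.}
\begin{tabular}{lcc}
\toprule
& Breaks allowed at rate $n^{-4/5}$ & Risk when $J\asymp n$\\
\midrule
Bound of \citet{LSF26} & $n^{1/5}$ (bounded jumps) & no guarantee\\
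Minimax, $p$ fixed & $n^{2/5}$ & no polynomial rate\\
Minimax, $p\ge n$ & $n^{4/5}$ & $n^{-4/9}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Selection of tuning parameters}

The estimators use $q$, $s$, the constants of the model, and an upper bound $J$.
The last can be chosen by the method of \citet{Le91}. Let $\widehat\bV_J$ be the
min--max estimator tuned to $J$, and let $r_J$ be the bound on
$\fr{\widehat\bV_J-\bV}$ from Theorem~\ref{thm:upper}, which increases with $J$.
Select the smallest $\widehat J$ such that
$\fr{\widehat\bV_{\widehat J}-\widehat\bV_J}\le2r_J$ for all
$J\in[\widehat J,n/256]$. Suppose that there are $J_0\le n/256$ breaks. With
probability at least $1-C/n$, the bounds for all $J\ge J_0$ hold together. Then
$\widehat J\le J_0$, and so $\fr{\widehat\bV_{\widehat J}-\bV}\le3r_{J_0}$.

\subsection{Discussion of means}

The gain from dimension is specific to a loss that averages over coordinates. Apply
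Theorem~\ref{thm:lower}(ii) with $p=1$ to the first coordinate, and let the others
be independent white noise. In every dimension, the minimax squared error in
maximum norm or operator norm is then at least $c\,\theta^{2q/(q+1)}/\log^4n$. Thus
\eqref{eq:main} cannot be deduced from a uniform entrywise bound on any pilot
estimator.

We have not optimized the constant $1/256$, but some such restriction is necessary.
Let the mean jump at every odd date, so that $J\le n/2$. Compare standard Gaussian
white noise with the Gaussian moving average that has $\bGa_0=(1+c)\bI$,
$\bGa_{\pm1}=c\bI$ and $\bGa_{\pm2}=c\bI/2$, for a small $c>0$. The sequence
$\{\bm Z_{2j}-\bm Z_{2j-1}\}$ has the same law in both cases. If the levels have
independent Gaussian priors with variance tending to infinity, the two laws of the
data therefore merge in total variation. The long-run covariance matrices differ by
$4c\bI$, so no estimator is uniformly consistent.

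\section{Conclusion}\label{sec:conclusion}

For $p\ge n$, the minimax Frobenius risk for a sparse long-run covariance matrix
under common mean shifts is given by \eqref{eq:main}. Breaks are free until there
is about one per bandwidth. Beyond that point they inflate the variance by the
fourth power of their number per bandwidth. Ignorance of their dates adds a term
that is divided by the dimension.

Three questions remain. We have shown that $\rho_4$ is necessary only for
endogenous breaks, so the rate for deterministic means is open when
$(n/J)^{2q}<p<J/d$. Our polynomial-time guarantee needs a larger dimension than the
statistical one. Finally, we have not treated adaptation to $q$ and $s$, or the
numerical calibration of the constants.

\appendix
\section{Appendix: Proofs of the upper bounds}

\subsection{Preliminaries}

We have $1\le\ell\le(n/d)^{1/(2q+1)}$, $mL\asymp\ell$, $m\asymp1+\theta\ell$ and
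$n/(2L)\le N\le n/L$. Hence
\[
4\le m\le N/8,\qquad J\le N/128,\qquad m\Lambda\le CN,\qquad N\ge cn^{2q/(2q+1)}.
\]
By \eqref{eq:balance},
\begin{equation}\label{eq:tuning}
dm^5/N\le C\rho,\qquad m^5(J/N)^2\le Cp\rho .
\end{equation}
If $m>8$, then $L=\lfloor1/(256\theta)\rfloor$, and so $J/N\ge1/512$.

The clean rows of $\bDe$ have entries bounded by $b:=H\sqrt L(L/n)^\beta$. We claim
that
\begin{equation}\label{eq:trend}
b^4mN\le C,\qquad smb^2\le C .
\end{equation}
This is trivial if $H=0$. Otherwise, since $L\le\ell$ and $s\le n\ell^{-2q-1}$, the
left sides are at most $C\ell^{1+4\beta}n^{1-4\beta}$ and
$C\ell^{2\beta-2q}n^{1-2\beta}$. Both expressions are monotone in $\ell$, and
Assumption~\ref{ass:mean} bounds them at $\ell=1$ and at $\ell=n^{1/(2q+1)}$.

In the next two lemmas, $\bY=\bm\gamma+\bU$, where $\bm\gamma$ is any deterministic
$N\times p$ matrix with entries bounded by $b$.

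\begin{lemma}\label{lem:hw}
Let $\bF,\bA,\bG$ be deterministic matrices. Suppose that $A_{jk}=0$ for
$|j-k|>2m$, and that $\bG$ has at most $3s$ nonzero entries in each row and column.
For $z\ge1$, each of the following holds with probability at least $1-4e^{-z}$:
\begin{align}
|\ip{\bF}{\bU}|&\le C\fr{\bF}\sqrt z,\label{eq:lin}\\
|\ip{\bG}{\bY^\T\bA\bY-\E\bY^\T\bA\bY}|&\le
C\big(\fr{\bA}\fr{\bG}\sqrt z+\op{\bA}\op{\bG}\,z\big).\label{eq:quad}
\end{align}
\end{lemma}

\begin{proof}
The vector $\mathrm{vec}(\bU)$ is a linear image of the innovations. The map has
norm at most $2M$, because the filter has norm at most $M$, normalized block
summation has norm one, and differencing has norm at most two. So \eqref{eq:lin} is
the sub-Gaussian tail bound.

The Hanson--Wright inequality \citep{RV13} states that a quadratic form with matrix
$\mathbf B$ in independent centered sub-Gaussian variables deviates from its mean
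by at most $C(\fr{\mathbf B}\sqrt z+\op{\mathbf B}z)$, with probability at least
$1-2e^{-z}$. It extends to infinitely many innovations by truncating the filter and
passing to the limit. Since
$\ip{\bG}{\bU^\T\bA\bU}=\mathrm{vec}(\bU)^\T(\bG\otimes\bA)\mathrm{vec}(\bU)$, it
gives \eqref{eq:quad} when $\bm\gamma=\mathbf 0$.

In general there is an additional term $\ip{\bF}{\bU}$ with
$\bF=\bA^\T\bm\gamma\bG+\bA\bm\gamma\bG^\T$. The Cauchy--Schwarz inequality on the
sparse rows and columns gives $\fr{\bF}^2\le Csmb^2\fr{\bA}^2\fr{\bG}^2$. Now use
\eqref{eq:trend} and \eqref{eq:lin}.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $\bm\Xi(\bY)$ have rows $\{\bm Y_j\circ\bm Y_k-\E(\bm U_j\circ\bm U_k)\}^\T$,
$(j,k)\in\mathcal E([N])$. With probability at least $1-Cn^{-2}$,
$\op{\bm\Xi(\bY)}^2\le C(p+Nm^3)\Lambda$.
\end{lemma}

\begin{proof}
There are $R\le3Nm$ rows, so $\fr{\E\bm\Xi(\bY)}^2\le pRb^4\le Cp$. For
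$\bm v\in\R^R$ and $\bm\lambda\in\R^p$, the form
$\bm v^\T\{\bm\Xi(\bY)-\E\bm\Xi(\bY)\}\bm\lambda$ is the quantity in
\eqref{eq:quad} with $A_{jk}=v_{(j,k)}$ and $\bG=\diag(\bm\lambda)$.

Suppose first that $\bm v$ has $i$ nonzero entries, each $\pm i^{-1/2}$, and that
$\bm\lambda$ has $k$ nonzero entries, each $\pm k^{-1/2}$. Then
$\fr{\bA}=\fr{\bG}=1$, $\op{\bA}\le\min(1,3m/\sqrt i)$ and $\op{\bG}=k^{-1/2}$.
Take $z=i\log(2eR/i)+k\log(2ep/k)+4\Lambda$. By a union bound, with probability at
least $1-Cn^{-2}$, all such forms are bounded by
\begin{equation}\label{eq:flat}
C\big\{m\sqrt i\log(2eR/i)+\sqrt k\log(2ep/k)+\Lambda\big\}.
\end{equation}
Call a vector $i$-flat if it has at most $i$ nonzero entries, each bounded by
$i^{-1/2}$. By convexity, \eqref{eq:flat} holds for all $i$-flat $\bm v$ and all
$k$-flat $\bm\lambda$.

Now sort the entries of a unit vector $\bm v$ by decreasing magnitude, and group
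the ranks in $[2^t,2^{t+1})$. This writes $\bm v=\sum_t\alpha_t\bm v_t$, where
$\bm v_t$ is $2^t$-flat, $\alpha_t=2^{t/2}|v|_{(2^t)}$ and $\sum_t\alpha_t^2\le2$.
Therefore $\sum_t\alpha_t\le C\sqrt\Lambda$ and
$\sum_t\alpha_t2^{t/2}\log(2eR/2^t)\le C\sqrt R$. Decompose $\bm\lambda$ in the same
way and sum \eqref{eq:flat}. The centered matrix has norm at most
$C\{\sqrt\Lambda(m\sqrt R+\sqrt p)+\Lambda^2\}$. Since $\Lambda^3\le C(p+N)$, the
lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pilot}}

For $|r|\le2m$ we have
\begin{equation}\label{eq:pairs}
N_I(r)\ge N-|r|-2|I^c|\ge N/4 .
\end{equation}
Since $|h|\le Cm^2$, this gives the bound on the entries and the first two norm
bounds. At most $4m|I^c|$ nonzero entries of $\bA_I-\bA_{[N]}$ have an index outside
$I$. Its other entries are at most $Cm^2|I^c|/N^2$ in absolute value. This gives
the third bound.

The normalized sums of the noise over consecutive blocks of length $L$ have
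autocovariances $\bGa^B_r=\sum_i(1-|i/L-r|)_+\bGa_i$. Also,
$\E(\bm U_j\bm U_{j+r}^\T)=2\bGa^B_r-\bGa^B_{r-1}-\bGa^B_{r+1}$. Exactly $N_I(r)$
terms of \eqref{eq:pilot} have lag $r$. Summation by parts thus gives
\[
\Vb=\sum_r\chi(r)\bGa^B_r=\sum_i\chi(i/L)\bGa_i,\qquad
\chi(r):=2h(r)-h(r-1)-h(r+1),
\]
where $\chi$ is interpolated linearly between integers. This does not depend on
$I$. The function $\chi$ is bounded by the supremum of $|\{x^2K(x)/2\}''|$. It
equals one for $|r|\le\lfloor m/2\rfloor-1$, and hence on $[-m/5,m/5]$.
Consequently,
$\op{\Vb-\bV}\le C\sum_{|i|>mL/5}\op{\bGa_i}\le C\ell^{-q}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Let $I_*\in\mathcal I_{2J}$ be the set of clean indices. Let $\bm\gamma$ equal
$\bDe$ on the clean rows and zero elsewhere, and put $\bY=\bm\gamma+\bU$. Then
$\Vp_I=\bY^\T\bA_I\bY$ for $I\subset I_*$. Under endogenous breaks $\bY=\bU$, so
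the event constructed below depends on the noise alone.

Since $\mathbf 0\preceq\bV\preceq M^2\bI$, there is $\bW_0\in\mathcal V$ with
$\fr{\bW_0-\bV}\le1/n$. For $\bW\in\mathcal V$ write $\bG=\bW-\bW_0$, so that
$\op{\bG}\le\min(M^2,\fr{\bG})$. Put $u:=\min\{1,4(J/N)\log n\}$. Then
$\log|\mathcal I_{4J}|\le Nu$ and $J/N\le u$.

Apply \eqref{eq:quad} to $\bA_{[N]}$ with $z=Cpd$, and to $\bA_I-\bA_{[N]}$ with
$z=Cpd+Nu$. By Proposition~\ref{prop:pilot} and \eqref{eq:tuning}, with probability
at least $1-Cn^{-2}$, all $\bW\in\mathcal V$ and $I\in\mathcal I_{4J}$ satisfy
\[
|\ip{\bG}{\bY^\T\bA_I\bY-\E\bY^\T\bA_I\bY}|
\le C\fr{\bG}(p\rho+m^5u^2)^{1/2}+Cp\rho+C\op{\bG}m^3u .
\]
If $m\le8$, the last term is at most $C\fr{\bG}u$. If $m>8$, then $u\ge1/512$ and it
is at most $Cm^5u^2$.

Next, $\E\bY^\T\bA_I\bY=\Vb+\bm\gamma^\T\bA_I\bm\gamma$, and
$\fr{\Vb-\bW_0}^2\le Cp\rho$. By \eqref{eq:trend}, the entries of
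$\bm\gamma^\T\bA_I\bm\gamma$ are bounded by $Cm^3b^2\le C(m^5/N)^{1/2}$. As $\bG$
has at most $3ps$ nonzero entries, we get
$|\ip{\bG}{\E\bY^\T\bA_I\bY-\bW_0}|\le C\fr{\bG}\sqrt{p\rho}$. Altogether,
$|\ip{\bG}{\Vp_I-\bW_0}|\le\fr{\bG}^2/4+B$ with $B:=C(p\rho+m^5u^2)$, for all
$I\in\mathcal I_{4J}$ contained in $I_*$. For such $I$,
\begin{equation}\label{eq:margin}
\fr{\Vp_I-\bW}^2-\fr{\Vp_I-\bW_0}^2=\fr{\bG}^2-2\ip{\bG}{\Vp_I-\bW_0}
\ge\tfrac12\fr{\bG}^2-2B .
\end{equation}

By \eqref{eq:margin}, the min--max criterion at $(\bW_0,I_*)$ is at most $2B$. At
the minimizer, the choice $(\bW',I')=(\bW_0,I_*)$ shows that the criterion is at
least $\fr{\Vmm-\bW_0}^2/2-2B$. Hence $\fr{\Vmm-\bW_0}^2\le8B$.

By \eqref{eq:tuning}, $m^5u^2\le Cp\rho\log^2n$. If $pd\ge n$, then also
$m^5u^2\le pd\,m^5/N\le Cp\rho$, and $\rho=\rho_1\vee\rho_2$. This proves the bounds
in probability. The bounds in expectation follow because the loss never exceeds
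$M^4$ and $\rho\ge1/n$. \qed

\subsection{Proof of Theorem \ref{thm:filter}}

Take $\bY$ as in the previous proof. By Lemma~\ref{lem:cert}, we may work on the
event that $\op{\bm\Xi(\bY)}^2$ and $\op{\bm\Xi(\bU)}^2$ are at most $\tau^2/2$.
Each round deletes at most two indices, so $I$ stays in $\mathcal I_{N/4}$. Put
$\omega^2:=\tau^2m^5/N$, and let superscripts denote columns. Every event used
below fails with probability at most $Cn^{-2}$.

\paragraph{Step 1: the filter stops.}
Call a pair clean if both its indices are clean. At each lag at most $4J$ pairs are
not clean. By \eqref{eq:pairs}, at least half of the pairs of $\mathcal E(I)$ at
each lag are therefore clean. For a unit vector $\bm\lambda$, let
$z_{jk}:=\bm\lambda^\T\{\bm D_j\circ\bm D_k-\E(\bm U_j\circ\bm U_k)\}$, and let
$\bar z_r$ be its average over the pairs of lag $r$ in $\mathcal E(I)$. Then
\[
(\bm\Xi_I\bm\lambda)_{(j,k)}=z_{jk}-\bar z_{k-j},\qquad
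\sum_{\text{clean}}z_{jk}^2\le\tau^2/2 .
\]
Split $S:=\op{\bm\Xi_I\bm\lambda}^2$ into the contribution $S_0$ of the clean pairs
and the remainder $S_1$.

Fix a lag $r$ with $n_r$ clean pairs, whose average is $\bar z_r'$. The residuals
$z_{jk}-\bar z_r$ sum to zero. By the Cauchy--Schwarz inequality,
$n_r(\bar z_r'-\bar z_r)^2$ is thus at most the contribution of this lag to $S_1$.
Its contribution to $S_0$ is at most
$\sum_{\text{clean, lag }r}z_{jk}^2+n_r(\bar z_r'-\bar z_r)^2$. Summing over $r$
gives $S_0\le\tau^2/2+S_1$. In particular, $S>\tau^2$ implies $S_1\ge S/4$.

Each deletion therefore removes an index outside $I_*$ with conditional probability
at least $1/4$. There are at most $N/64$ such indices. By Azuma's inequality, the
probability of $\lfloor N/8\rfloor$ deletions is at most $e^{-cN}$. So we may assume
that $\op{\bm\Xi_{\widehat I}}\le\tau$. For every unit $\bm\lambda$, we then have
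\[
\sum_{\mathcal E(\widehat I)}z_{jk}^2
=S+\sum_{\mathcal E(\widehat I)}\bar z_{k-j}^2
\le S+2\sum_{\text{clean}}\bar z_{k-j}^2\le S+4S+2\tau^2\le7\tau^2 .
\]
Hence the matrix with rows $(\bm D_j\circ\bm D_k-\bm U_j\circ\bm U_k)^\T$,
$(j,k)\in\mathcal E(\widehat I)$, has norm at most $4\tau$. It follows that
\begin{equation}\label{eq:diag}
\op{\diag(\bD^\T\bP\bD-\bU^\T\bP\bU)}\le6\tau\fr{\bP}
\end{equation}
for every symmetric $\bP$ supported on
$\{(j,k)\in\widehat I\times\widehat I:|j-k|\le2m\}$. Here the diagonal is viewed as
a vector in $\R^p$.

\paragraph{Step 2: the remaining mean is small.}
For $I\in\mathcal I_{N/4}$, write $\bA_I=\sum_{i\ge0}\bA^{(i)}$, where $\bA^{(i)}$
keeps the entries with $\min(j,k)\in(im,(i+1)m]$. Define
$\bP_I:=\sum_i\{(\bA^{(i)})^2\}^{1/2}$. The $i$th summand is supported on the
indices in $I\cap(im,(i+2)m]$. Summands of equal parity therefore have disjoint
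supports, and
\[
\fr{\bP_I}^2\le Cm^5/N,\qquad\op{\bP_I}\le Cm^3/N,\qquad
(\bm v^\T\bA_I\bm w)^2\le(\bm v^\T\bP_I\bm v)(\bm w^\T\bP_I\bm w).
\]
The last inequality follows from the spectral theorem and the Cauchy--Schwarz
inequality. Define $\bm\phi=\bm\phi(I)\in\R^p$ by
$\phi_a:=(\bDe^a)^\T\bP_I\bDe^a\ge0$. This vector is deterministic for each $I$, and
\begin{equation}\label{eq:dom}
\{(\bDe^a)^\T\bA_I\bDe^{a'}\}^2\le\phi_a\phi_{a'},\qquad
\op{\bA_I\bDe^a}^2\vee\op{\bP_I\bDe^a}^2\le\op{\bP_I}\phi_a .
\end{equation}

Put $\bF_I:=\bP_I\bDe\,\diag(\bm\phi)$, so that
$\fr{\bF_I}^2\le\op{\bP_I}\op{\bm\phi}^3$. By \eqref{eq:lin} with $z=2N$, we have
$|\ip{\bF_I}{\bU}|\le C(m^3\op{\bm\phi}^3)^{1/2}$ for all $I$ simultaneously. Now
let $I=\widehat I$ and $\bP=\bP_I$. The vector in \eqref{eq:diag} has entries
$\phi_a+2(\bDe^a)^\T\bP_I\bU^a$. Its inner product with $\bm\phi$ gives
\[
\op{\bm\phi}^2\le C\omega\op{\bm\phi}+C(m^3\op{\bm\phi}^3)^{1/2}.
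\]
Since $m^3\le C\omega$, we conclude that $\op{\bm\phi(\widehat I)}\le C\omega$.

\paragraph{Step 3: errors along a permutation.}
For a $p\times p$ matrix, define
$\op{\bE}_\Pi^2:=\max_\pi\sum_aE_{a\pi(a)}^2$, where $\pi$ ranges over all
permutations of $[p]$. We bound this norm for each term of
\[
\Vp_I-\Vb=\bDe^\T\bA_I\bDe+(\bU^\T\bA_I\bU-\Vb)+\bDe^\T\bA_I\bU+\bU^\T\bA_I\bDe .
\]
By \eqref{eq:dom}, the first term has norm at most $\op{\bm\phi}$.

Consider matrices $\bG$ with $k$ entries equal to $\pm1$, in distinct rows and
columns, and zeros elsewhere. There are at most $(2p^2)^k$ of them, and each has
$\fr{\bG}=\sqrt k$ and $\op{\bG}=1$. Apply \eqref{eq:quad} with $\bm\gamma=\mathbf 0$
and $z=C(k\Lambda+N)$, and take a union bound over $k$, $\bG$ and $I$. Put
$y_k:=\Lambda+N/k$. Along any permutation, the $k$th largest absolute entry of the
second term is then at most $C(\fr{\bA_I}\sqrt{y_k}+\op{\bA_I}y_k)$. We have
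\[
\sum_{k\le p}y_k\le C(p+N)\Lambda,\qquad\sum_{k\le p}y_k^2\le C(p\Lambda^2+N^2).
\]
Since $m\Lambda\le CN$, the squared norm of the second term is at most $C\omega^2$.

For the third term, divide row $a$ by $(\op{\bP_I}\phi_a)^{1/2}$; rows with
$\phi_a=0$ vanish. By \eqref{eq:dom}, the inner product of the rescaled matrix with
$\bG$ has the form $\ip{\bF}{\bU}$ with $\fr{\bF}^2\le k$. The same union bound, now
with \eqref{eq:lin}, shows that its $k$th largest absolute entry along any
permutation is at most $C\sqrt{y_k}$. By the Cauchy--Schwarz inequality,
\[
\op{\bDe^\T\bA_I\bU}_\Pi^2\le C\op{\bP_I}\op{\bm\phi}\Big(\sum_{k\le p}y_k^2\Big)^{1/2}
\le C\omega\op{\bm\phi}.
\]
The fourth term is the transpose of the third. With Step 2, we obtain
$\op{\Vp_{\widehat I}-\Vb}_\Pi\le C\omega$.

\paragraph{Step 4: sparse projection.}
Let $\bW\in\mathcal S_s$ and $\bG=\Vf-\bW$. By K\"onig's edge-coloring theorem, the
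support of $\bG$ is covered by the graphs of $3s$ permutations. Thus
$|\ip{\bE}{\bG}|\le\sqrt{3s}\,\op{\bE}_\Pi\fr{\bG}$ for every $\bE$. The definition
of $\Vf$ gives
\[
\fr{\bG}^2\le2\ip{\Vp_{\widehat I}-\bW}{\bG}
\le C\big(\sqrt s\,\omega+\sqrt{p\rho}+\fr{\bV-\bW}\big)\fr{\bG}.
\]
By \eqref{eq:tuning}, $s\omega^2\le C\rho(p+Nm^3)$, and
$Nm^3\asymp(n/\ell)(1+\theta\ell)^4$. The sparsity of $\bV$ has not been used, so
this proves the general bound. The choice $\bW=\bV$ gives the first one. Finally,
\eqref{eq:balance} gives $\ell^{2q+5}\le n/\theta^4$, whence
$n\theta^4\ell^3\le n^{1+3/(2q+5)}$. This proves the claim about $p$. \qed

\section{Proofs of the lower bounds}

\subsection{Preliminaries}

We first record a family of noise processes. For an integer $w\ge1$, let $\psi$ be
the convolution of two uniform distributions on $\{0,\ldots,w-1\}$. Let
$\bm\zeta_t$ and $\bm\xi_t$ be independent $N(\mathbf 0,\bI_p)$ vectors, and put
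$\bm g_t:=\sum_i\psi_i\bm\xi_{t-i}$. The autocovariances
$c_r=\sum_i\psi_i\psi_{i+r}$ of its coordinates satisfy $0\le c_r\le1/w$ and
$\sum_rc_r=1$. Those of its increments satisfy
\begin{equation}\label{eq:smooth}
\ddot c_r:=2c_r-c_{r-1}-c_{r+1},\qquad
|\ddot c_r|\le\sum_i(\psi_i-\psi_{i-1})^2=2w^{-3}.
\end{equation}
Both sequences vanish for $|r|\ge2w$. If $\bm\Theta\in\mathcal S_s$ and
$\mathbf 0\preceq\bm\Theta\preceq(2w)^{-q}\bI$, then
\begin{equation}\label{eq:family}
\bm Z_t=\bm\zeta_t+\bm\Theta^{1/2}\bm g_t
\end{equation}
satisfies Assumption~\ref{ass:noise}, with $\bV=\bI+\bm\Theta$.

Next, given a partition of $[n]$ into intervals, called cells, let $\bm\nu_t$ be
constant on cells, with independent $N(\mathbf 0,T^2\bI_p)$ levels. Let
$\bS_0$ be the $n\times n$ covariance matrix of one coordinate of
$\{\bm\nu_t+\bm\zeta_t\}$. As $T\to\infty$, the matrix $\bS_0^{-1/2}$ converges to
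the projection $\bQ$ that subtracts cell averages. We always take $T$ sufficiently
large, given all other parameters.

\begin{lemma}\label{lem:moments}
Let $k\ge1$, $0<\eta\le1$ and $\alpha=\eta/(4k^2)$. There are probability measures
$\pi_0$ on $[0,1]$ and $\pi_1$ on $[\alpha,1]$ with the same first $k$ moments, such
that $\pi_0\{0\}\ge1-\eta$ and $\pi_1\{\alpha\}\ge1-\eta$.
\end{lemma}

\begin{proof}
Let $f$ be a polynomial of degree at most $k$. Markov's inequality for polynomials
states that $\sup_{[0,1]}|f'|\le2k^2\sup_{[0,1]}|f|$. Since $2\alpha k^2\le1/2$, it
gives $\sup_{[0,1]}|f|\le2\sup_{[\alpha,1]}|f|$, and then
$|f(\alpha)-f(0)|\le\eta\sup_{[\alpha,1]}|f|$. By the Hahn--Banach and Riesz
theorems, there is a signed measure $\lambda$ on $[\alpha,1]$, of total variation at
most $\eta$, with $\int f\,d\lambda=f(\alpha)-f(0)$ for all such $f$. The measures
$\delta_0+\lambda_+$ and $\delta_\alpha+\lambda_-$ have the same moments of orders
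$0,\ldots,k$. Normalize them.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $\bS(z)$ be a polynomial in $z$ with real symmetric $n\times n$ coefficients,
and let $\bS(0)\succeq\bS_*\succ\mathbf 0$. Suppose that
\[
\fr{\bS_*^{-1/2}\{\bS(z)-\bS(0)\}\bS_*^{-1/2}}\le1/(4\sqrt p)
\qquad\text{for all complex }|z|\le2 .
\]
If two probability measures on $[0,1]$ have the same first $k$ moments, then the
corresponding mixtures of $N(\mathbf 0,\bS(z))^{\otimes p}$ are within $2^{1-k}$ in
total variation.
\end{lemma}

\begin{proof}
After whitening by $\bS(0)$, the covariance is $\bI+\bE$, where $\bE=\bE(z)$ is
complex symmetric. Since $\op{\bS(0)^{-1/2}\bS_*^{1/2}}\le1$, we have
$\fr{\bE}\le1/(4\sqrt p)$. The likelihood ratio with respect to the standard
Gaussian law $\Phi$ is
\[
f_z(\bm x_1,\ldots,\bm x_p)=\det(\bI+\bE)^{-p/2}
\exp\Big[\frac12\sum_{a=1}^p\bm x_a^\T\{\bI-(\bI+\bE)^{-1}\}\bm x_a\Big],
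\]
and it is analytic in $z$. The real matrix
$(\bI+\bE)^{-1}+(\bI+\overline{\bE})^{-1}-\bI$ is positive definite because
$\op{\bE}\le1/4$. Gaussian integration gives
\[
\int|f_z|^2d\Phi=\det(\bI-\bE\overline{\bE})^{-p/2}\le\exp(p\fr{\bE}^2)\le4 .
\]
For any event $\mathcal A$, the function $z\mapsto\int_{\mathcal A}f_z\,d\Phi$ is
thus analytic and bounded by two on $|z|<2$. Its $j$th Taylor coefficient is at most
$2^{1-j}$ in modulus. The terms with $j\le k$ cancel between the two mixtures, and
the others contribute at most $\sum_{j>k}2^{1-j}=2^{1-k}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(i)}

Let $w:=\lceil(\rho_1\vee\rho_2)^{-1/(2q)}\rceil$. Then
$w^{-2q}\asymp\rho_1\vee\rho_2$ and $w^{-2q}\le(dw/n)(1+\theta w)^4$. Use a fixed
partition into $J+1$ cells of length at most $L_0:=\lceil n/(J+1)\rceil$. Let
$P_{\bm\Theta}$ be the law of the data with mean $\bm\nu_t$ and noise
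\eqref{eq:family}. It is Gaussian, with covariance
$\bI_p\otimes\bS_0+\bm\Theta\otimes\mathbf C$, where $\mathbf C=(c_{t-u})_{t,u\le n}$.

We always have $\fr{\bQ\mathbf C\bQ}^2\le\fr{\mathbf C}^2\le n/w$. Suppose that
$\theta w\ge2$, so that $L_0\le2/\theta\le w$. The $(t,u)$ entry of
$\bQ\mathbf C\bQ$ is the average of $c_{t-u}-c_{t'-u}-c_{t-u'}+c_{t'-u'}$ over $t'$
in the cell of $t$ and $u'$ in the cell of $u$. By \eqref{eq:smooth}, it is at most
$2L_0^2w^{-3}$ in absolute value, and it vanishes for $|t-u|>4w$. In all cases,
therefore,
\[
\fr{\bQ\mathbf C\bQ}^2\le\frac{Cn}{w(1+\theta w)^4}\le Cdw^{2q}.
\]
Let $\delta^2:=c_1w^{-2q}\log(2p)/\Lambda$ with a small constant $c_1$. Since
$x-\log(1+x)\le x^2/2$ for $x\ge0$, every
$\mathbf 0\preceq\bm\Theta\preceq2\delta\bI$ satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_{\bm\Theta}\,\|\,P_{\mathbf 0})
\le\tfrac14\fr{\bm\Theta}^2\fr{\bS_0^{-1/2}\mathbf C\bS_0^{-1/2}}^2
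\le Cc_1\,ps\log(2p).
\end{equation}
If $p$ is at most an absolute constant $p_0$, Le Cam's two-point bound with
$\bm\Theta\in\{\mathbf 0,\delta\bI\}$ gives $\risk^{\mathrm{known}}\ge c\delta^2$.

For $p>p_0$, put $r:=\lfloor p/(2s)\rfloor\ge\sqrt p/4$ and $E:=rs^2\ge ps/4$. An
$s\times s$ array of $r\times r$ permutation matrices defines an $s$-regular
bipartite graph on $2rs\le p$ vertices. The array is described by $E$ symbols from
$[r]$, one for each edge. There are at least $(r/e)^E$ arrays, and at most
$2^Er^{E/2}$ of them agree with a given one in at least half of the symbols. For
large $p_0$, greedy selection yields $\exp(cps\log p)$ graphs, any two of which
differ in at least $E/2$ edges.

By \citet{MSS15}, the edges of any $s$-regular bipartite graph can be signed so that
the signed adjacency matrix $\mathbf B$ has $\op{\mathbf B}\le2\sqrt s$. (For
$s\le4$ this is trivial.) For each selected graph, pad $\mathbf B$ with zeros and
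set $\bm\Theta:=\delta\{\bI+\mathbf B/(2\sqrt s)\}$. These matrices belong to
$\mathcal S_s$ and lie between $\mathbf 0$ and $2\delta\bI$. Their squared Frobenius
distances are at least $\delta^2p/16$. Fano's inequality and \eqref{eq:kl} give
$\risk^{\mathrm{known}}\ge c\delta^2$ when $c_1$ is small. \qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

By part (i), we may assume that $\rho_3>\rho_1\vee\rho_2$. Let
$w:=\lfloor\rho_3^{-1/(2q)}\rfloor\le n$. Then $\theta w/\sqrt p\le w^{-q}$, and both
sides have order $\sqrt{\rho_3}$. Take $\pi_0$, $\pi_1$ and $\alpha$ from
Lemma~\ref{lem:moments} with
\begin{equation}\label{eq:prior}
\eta=\theta/100,\qquad k=\lceil\log_2(100n)\rceil,\qquad\text{so that}\quad
\alpha\asymp\theta/\log^2n .
\end{equation}
Let $\sigma^2:=1/(8w\sqrt p)$. Under hypothesis $i\in\{0,1\}$, draw the $z_u$
independently from $\pi_i$. Given these, let the $p$ coordinate series be
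independent and centered Gaussian, with covariance
\[
\bI_n+\sigma^2\sum_{u=2-w}^{n}z_u\bm v_u\bm v_u^\T,
\]
where $\bm v_u$ is the indicator vector of $[u,u+w-1]\cap[n]$.

Each hypothesis is a mixture over means that are independent of the noise. Indeed,
under hypothesis $i$ the data can be generated as
\[
\bm Z_t=\bm\zeta_t+\sigma\sqrt{i\alpha}\sum_{u=t-w+1}^t\bm\xi_u,\qquad
\bm\mu_t=\sigma\sum_{u=t-w+1}^t\sqrt{z_u-i\alpha}\;\bm\xi_u',
\]
with further independent standard Gaussian vectors $\bm\xi'_u$. The long-run
covariance is $(1+i\delta)\bI$, where $\delta:=\alpha\sigma^2w^2\le w^{-q}$, so
Assumption~\ref{ass:noise} holds. Each $u$ with $z_u\ne i\alpha$ creates at most two
breaks. The expected number of breaks is at most $4n\eta$, so there are more than
$J$ with probability at most $0.04$.

Change the law of the $z_u$ from $\pi_0$ to $\pi_1$, one index at a time. Given the
other variables, Lemma~\ref{lem:swap} applies with $\bS_*=\bI_n$, because
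$2\sigma^2\op{\bm v_u}^2\le1/(4\sqrt p)$. The two laws of the data are thus within
$2n\cdot2^{1-k}\le0.04$ in total variation. It follows that any estimator has
$\fr{\widehat\bV-\bV}\ge\sqrt p\,\delta/2$ with probability at least $0.44$ under some
admissible model. Since $\delta^2\asymp\rho_3/\log^4n$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:lower}(iii)}

By part (ii), we may assume that $\rho=\rho_4$. Then \eqref{eq:balance} gives
$\theta\ell\ge1$ and $(\theta\ell)^{5/2}/\sqrt p=\ell^{-q}$. Let $w:=\lceil\ell\rceil$,
and use a partition into $\lfloor J/2\rfloor+1$ cells of length at most
$L_0\le3/\theta\le3w$. Keep the measures from \eqref{eq:prior}. Under hypothesis $i$,
draw $z_2,\ldots,z_n$ independently from $\pi_i$ and set
\[
\bm X_t=\bm\nu_t+\bm\zeta_t+\sigma\sum_{u=2}^tz_u(\bm g_u-\bm g_{u-1}),\qquad
\sigma^2:=\frac{c_2\,\theta^{1/2}w^{5/2}}{\sqrt p\,\log n},
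\]
with a small constant $c_2$. Take the noise to be
$\bm Z_t=\bm\zeta_t+i\alpha\sigma\bm g_t$. This is \eqref{eq:family} with
$\bm\Theta=i\delta\bI$ and $\delta:=\alpha^2\sigma^2\asymp c_2w^{-q}/\log^5n$. The
mean $\bm X_t-\bm Z_t$ jumps only between cells and at dates with $z_u\ne i\alpha$.
It has more than $J$ jumps with probability at most $0.02$. Replacing it by zero on
that event gives an admissible model with endogenous breaks, and changes the law of
the data by at most $0.02$ in total variation.

It remains to compare the unmodified laws. Now let $\bm v_u$ be the indicator vector
of $[u,n]$. Given the $z_u$, the coordinate series are independent, with covariance
\[
\bS_0+\sigma^2\sum_{u,u'}z_uz_{u'}\ddot c_{u-u'}\bm v_u\bm v_{u'}^\T\ \succeq\ \bS_0 .
\]
Again we change one $z_u$ at a time. As a function of $z=z_u$, the covariance
satisfies
\[
\bS(z)-\bS(0)=\sigma^2\big\{z(\bm v_u\bm y^\T+\bm y\bm v_u^\T)
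+z^2\ddot c_0\bm v_u\bm v_u^\T\big\},\qquad
\bm y:=\sum_{u'\ne u}z_{u'}\ddot c_{u-u'}\bm v_{u'} .
\]
At every stage, the other $z_{u'}$ are independent, lie in $[0,1]$, and have mean at
most $2\eta$. Their sum over a cell has mean at most $0.06$. By Chernoff's bound, all
these sums are at most $4\log n$, except with probability $2n^{-3}$.

The vector $\bQ\bm v_{u'}$ is supported on the cell of $u'$, and its entries are
bounded by one. On the event above, \eqref{eq:smooth} shows that $\bQ\bm y$ has at
most $Cw$ nonzero entries, each bounded by $8w^{-3}\log n$. Also,
$\op{\bQ\bm v_u}^2\le L_0$. Hence, for $|z|\le2$,
\[
\fr{\bQ\{\bS(z)-\bS(0)\}\bQ}\le C\sigma^2\theta^{-1/2}w^{-5/2}\log n\le\frac1{8\sqrt p}
\]
when $c_2$ is small. The variables $z$ and $z_{u'}$ range over a compact set, so
Lemma~\ref{lem:swap} applies with $\bS_*=\bS_0$ for all large $T$. The two unmodified
laws are within $n(2^{1-k}+2n^{-3})\le0.04$ in total variation. Le Cam's bound gives
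$\risk^{\mathrm{endo}}\ge c\delta^2\ge c\rho_4/\log^{10}n$. \qed

\subsection{Proof of Corollary \ref{cor:critical}}

Put $x:=\theta(n/d)^{1/(2q+1)}$, so that $J/J_*=\max\{x,\,x/\sqrt{p\rho_1}\}$. From
\eqref{eq:rates},
\[
\frac{\rho_2}{\rho_1}=x^{\frac{8q}{2q+5}},\qquad
\frac{\rho_3}{\rho_1}=\Big(\frac{x^2}{p\rho_1}\Big)^{\frac q{q+1}},\qquad
\frac{\rho_4}{\rho_1}=\Big(\frac{x^5}{p\rho_1}\Big)^{\frac{2q}{2q+5}}.
\]
If $J\le J_*$, all three ratios are at most one, and Theorem~\ref{thm:upper} applies.
If $J\ge J_*$, one of the first two is at least $(J/J_*)^\varkappa$, and
Theorem~\ref{thm:lower}(ii) applies. For $p\ge n$ we have $p\rho_1\ge1$, so
$J/J_*=x$, and we use Corollary~\ref{cor:minimax} instead. \qed

\end{document}
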